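# EXACT COMMON NEIGHBORS FOR ALL PAIRS IN OUTPUT-SENSITIVE TIME $K^{7/6+o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of listing all nonzero common-neighbor (CN) counts of an undirected graph. If there are $K$ such counts, wedge enumeration can take time $K^{3/2}$, and general sparse matrix multiplication gives $O(K^{1.3333})$. Sampling is faster, but it loses the small counts. We give a randomized algorithm that returns every count exactly, on every undirected graph, in expected time $K^{7/6+o(1)}$. This bound uses the rectangular matrix multiplication exponents obtained in 2026. An exponent below $9/8$ would improve the best known bound for multiplying dense 0/1 matrices. If the matrix multiplication exponent is 2, our exponent becomes $17/15$. We prove that $17/15$ is optimal in a restricted model, in which wedges are covered by hashed dense products that are charged only for their size.

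Keywords: Common Neighbors. Sparse matrix multiplication. Output-sensitive algorithm.

## 1 INTRODUCTION

For vertices $u$ and $v$ of an undirected graph, let $c(u,v)=|N(u)\cap N(v)|$ be their number of *common neighbors* (CN). Together with the degrees, these counts determine embeddedness, neighborhood overlap, cosine similarity and other standard measures of network analysis (Easley and Kleinberg, 2010; Newman, 2010). The usual way to compute them for all pairs is to enumerate the paths of length two, called *wedges* (An et al., 2019). This visits each pair once per common neighbor.

Ribeiro (2025) avoids the repetition by sampling vertices, edges or wedges. The resulting error is multiplicative only above a threshold, such as $c(u,v)\ge\eta|V|$. That work measures success by the fraction of *nonempty* intersections that are estimated well, and reports that on sparse real networks either this fraction is low or the running time is high.

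We take the nonempty intersections as the measure of the problem. Let $K$ be the number of ordered pairs with $c(u,v)>0$. An algorithm that lists a multiplicative estimate for each of them needs time $\Omega(K)$, while enumeration takes $\Theta(K^{3/2})$ on a complete graph. How close to $K$ can one get?

### 1.1 OUR RESULTS

Our main result (Theorem 2) is an algorithm that lists all nonzero counts exactly in expected time $K^{7/6+o(1)}$. It makes no assumption on the degrees or the structure of the graph, and it does not need to know $K$. It also multiplies integer matrices that share a symmetric sparsity pattern (Corollary 1).

| Method | Exponent of $K$ |
|---|---|
| Wedge enumeration | $1.5$ |
| General sparse products (Abboud et al., 2024), current bounds | $4/3$ |
| General sparse products (Alman et al., 2027) | $1.3332742$ |
| **Theorem 2** | $7/6<1.1667$ |
| Best known for dense inputs, where $K=\Theta(\lvert V\rvert^2)$ | $9/8=1.125$ |

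Theorem 2 relies on the recent matrix multiplication bounds stated in Section 2.2. Theorem 3 gives a bound in terms of the square exponent $\omega$ alone. It yields $K^{1.236}$ from the earlier bound $\omega<2.372$, and $K^{17/15+o(1)}$ if $\omega=2$.

Section 6 gives two limits. An exponent below $9/8$ would speed up dense 0/1 matrix multiplication. In addition, $17/15$ is the exact exponent of covering wedges by hashed dense products charged for their size (Theorem 4). The second limit concerns only that model, which contains our algorithm.

The improvement comes from a property of undirected graphs. If all vertices of a set $C$ are adjacent to one vertex $w$, then every neighbor of $C$ has a common neighbor with $w$. The number of neighbors of $C$ is therefore at most the number of output pairs in the row of $w$. This lets us confine the wedges at $C$ to a small dense product. The output of a general product $AB$ gives no such control, since it says nothing about $AA^{\mathsf T}$ or $A^{\mathsf T}A$.

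### 1.2 RELATED WORK

The CN counts are the entries of the squared adjacency matrix. Yuster and Zwick (2005) combined enumeration with fast matrix multiplication for sparse inputs. Amossen and Pagh (2009) and Deep et al. (2020) gave output-sensitive versions. For input plus output size $m$, Abboud et al. (2024) obtained $O(m^{1.3459})$, which becomes $m^{4/3+o(1)}$ with the current rectangular exponents. Alman et al. (2027) lowered this to $O(m^{1.3332742})$ for nonnegative integer matrices. To our knowledge, no better bound in terms of $K$ was known for undirected graphs. These algorithms apply to more general inputs than ours, and the bounds of Abboud et al. can be smaller than ours when $|E|$ is much smaller than $K$.

We use several existing ideas. Hashing a sparse output into a dense one is the approach of Pagh (2013), Jacob and Stöckel (2015) and Abboud et al. (2024). Row sizes are estimated by the method of Cohen (1997). Grouping the neighbors of a vertex is familiar from shortest-path algorithms (Aingworth et al., 1999) and from dependent random choice (Fox and Sudakov, 2011). Gupta et al. (2022) extract dense clusters from uniformly sparse products in a distributed model. Our contribution is to charge such groups to other rows of the output, and to show that a few ways of doing so cover all graphs.

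## 2 PRELIMINARIES

This section fixes notation and states the results that we use.

### 2.1 GRAPH THEORY

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,n\}$, $n\ge2$, and no isolated vertices. Loops are allowed. We write $\delta_v=|N(v)|$ and $N(C)=\bigcup_{v\in C}N(v)$. A *wedge* is an ordered triple $(u,w,v)$ with $u,v\in N(w)$, where $u=v$ is allowed. Its *middle vertex* is $w$.

**Definition 1.** *Let $N_2(u)=\{v: c(u,v)>0\}$. The* output size *of $G$ is $K=\sum_u|N_2(u)|$.*

**Proposition 1.** *If $C\subseteq N(w)$, then $N(C)\subseteq N_2(w)$. Moreover, $n\le\sum_v\delta_v\le K\le n^2$.*

*Proof.* A neighbor of $u\in C$ shares the neighbor $u$ with $w$, which proves the first claim. In particular, $|N_2(u)|\ge\delta_w$ for all $w\in N(u)$. Hence $K\ge\sum_u\sum_{w\in N(u)}\delta_w/\delta_u$. The terms for $(u,w)$ and $(w,u)$ have average at least 1, so $K\ge\sum_u\delta_u$. The other inequalities are immediate. □

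### 2.2 MATRIX MULTIPLICATION

We work on a word RAM with $O(\log n)$-bit words. An $o(1)$ in an exponent means that the bound can be attained with any fixed $\epsilon>0$ in its place.

Let $\omega(p,q,r)$ be the exponent of multiplying an $M^p\times M^q$ matrix by an $M^q\times M^r$ matrix in characteristic zero, and let $\omega=\omega(1,1,1)$. This function is symmetric, nondecreasing, homogeneous and convex (Lotti and Romani, 1983). The usual recursive algorithms multiply matrices of $O(\log M)$-bit integers in time $M^{\omega(p,q,r)+o(1)}$. This is uniform over bounded $p,q,r$, by padding to a finite grid of shapes.

Cutting a product into smaller ones gives, for $t\ge0$ and $\tau\ge\omega-2$,

$$\omega(p+t,q,r)\le t+\omega(p,q,r),\tag{2.1}$$

$$\omega(p,q,r)\le q+r+\tau p\qquad\text{if }p\le q,r.\tag{2.2}$$

We know that $\omega<2.372$ (Alman et al., 2025), and more recently that $\omega\le9/4$ (OpenAI, 2026). We use the following rectangular extension of the latter bound (Amanov et al., 2026; see Alman et al., 2027, Eq. 1.1, for this statement and its sources):

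$$\omega(1,s,1)\le2\ \ \text{for }s\le\tfrac12,\qquad \omega(1,s,1)\le1+s+\frac1{4s}\ \ \text{for }s>\tfrac12.\tag{2.3}$$

Write $r_+=\max(r,0)$. For $q\ge0$ and real $r$, define

$$g(q,r)=\omega(q,r_+,q)-r_+,\qquad \gamma(q,r)=\max_{0\le\theta\le1}\big\{(1+\theta)q-\theta^2r\big\}.$$

Thus $g$ is the exponent of the cost per inner index. By (2.1) and monotonicity, $g$ is nonincreasing and 1-Lipschitz in $r$.

**Proposition 2.** *We have $g\le\gamma$. The function $\gamma$ is nonincreasing in $r$, and satisfies*

$$\gamma(q,r)\le\gamma(q+t,r+t)\ \ \text{for }t\ge0,\qquad \gamma(q,r)\le q+\frac{q^2}{4r}\ \ \text{for }r>0.$$

*Proof.* If $r\le q/2$, the maximum is attained at $\theta=1$ and equals $2q-r$. Otherwise it is attained at $\theta=q/(2r)$ and equals $q+q^2/(4r)$. So (2.3) gives $g\le\gamma$. The remaining claims follow from $\theta^2\ge0$, from $1+\theta-\theta^2\ge0$, and from maximizing over all real $\theta$. □

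### 2.3 SIZE ESTIMATION AND HASHING

**Lemma 1** (Cohen, 1997)**.** *In time $\tilde O(|E|)$ one can compute powers of two $b(u)$ such that, with probability at least $1-n^{-4}$, we have $|N_2(u)|\le b(u)\le4|N_2(u)|$ for all $u$.*

This is Cohen's estimator for reachability sets, applied to three copies of $V$ joined by the edges of $G$. We take relative error $1/3$, multiply by $3/2$, and round up to a power of two. Put

$$M=\sum_u b(u).$$

Until Section 5.1 we assume that the estimates are correct, so that $K\le M\le4K$.

Let $X,Y,Z\subseteq V$, not necessarily disjoint. For $(u,v)\in X\times Z$, let $c_Y(u,v)=|N(u)\cap N(v)\cap Y|$. The pair is *positive* if $c_Y(u,v)>0$. Given maps $h:X\to[I]$ and $h':Z\to[J]$, the *cell* of the pair is $(h(u),h'(v))$. A positive pair is *isolated* if no other positive pair has the same cell.

For weights $\varphi$ on $X$ and $\psi$ on $Z$, define an $I\times|Y|$ matrix $F$ and a $|Y|\times J$ matrix $F'$ by

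$$F[i,w]=\sum_{u\in N(w)\cap X,\ h(u)=i}\varphi(u),\qquad F'[w,j]=\sum_{v\in N(w)\cap Z,\ h'(v)=j}\psi(v).$$

We call $FF'$ a *hashed product*. Its entry $(i,j)$ is the sum of $\varphi(u)\psi(v)c_Y(u,v)$ over the cell $(i,j)$.

**Lemma 2.** *From five hashed products one can list exactly the isolated pairs and their values, in additional time $O(IJ)$.*

*Proof.* Take $(\varphi(u),\psi(v))$ to be $(1,1)$, $(u,1)$, $(u^2,1)$, $(1,v)$ and $(1,v^2)$. Let $s_0,s_1,s_2,s_1',s_2'$ be the five entries of a cell. By the equality case of Cauchy–Schwarz, the cell has exactly one positive pair if and only if $s_0>0$, $s_0s_2=s_1^2$ and $s_0s_2'=(s_1')^2$. That pair is $(s_1/s_0,s_1'/s_0)$, and its value is $s_0$. □

A distribution of maps $(h,h')$ is *good* if it isolates each fixed positive pair with probability at least $1/2$. Then $O(\log n)$ independent draws recover all positive pairs, except with probability $n^{-5}$. A pair found several times is recorded once.

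## 3 DECOMPOSITION INTO PIECES

In this section, we split the wedges into polylogarithmically many families, each described by five exponents.

### 3.1 PIECES

**Definition 2.** *A* piece *is a triple $(X,Y,Z)$ of nonempty vertex sets with parameters $x,y,z,\alpha,\beta\in[0,1]$. We require that $x\le z$, that $M^{1-x},M^{1-z},M^\alpha,M^\beta$ are powers of two, and that the following hold.*

- *(P1) $|X|\le M^x$, $|Y|=M^y$ and $|Z|\le M^z$. Also $|N_2(u)|\le M^{1-x}$ for $u\in X$, and $|N_2(v)|\le M^{1-z}$ for $v\in Z$.*
- *(P2) Every $w\in Y$ has $M^\alpha\le|N(w)\cap X|<2M^\alpha$ and $M^\beta\le|N(w)\cap Z|<2M^\beta$.*
- *(P3) $X$ is partitioned into* clusters *of size $M^\alpha$, and $Z$ into clusters of size $M^\beta$. Every cluster $C$ has $|N(C)|\le M^{1-y}$.*
- *(P4) The number $\ell(w)$ of clusters of $X$ adjacent to $w$ varies by a factor of at most 2 over $w\in Y$.*

*To* solve *a piece is to list the positive values $c_Y(u,v)$ on $X\times Z$.*

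The set $N(w)\cap X$ lies in $X$, and also in $N_2(u)$ for each of its elements $u$. The same holds for $Z$. Hence

$$\alpha\le\min(x,1-x),\qquad\beta\le\min(z,1-z).\tag{3.1}$$

Replacing $Y$ by a nonempty subset gives another piece, in which only $y$ changes.

### 3.2 ALGORITHM

Algorithm 1 forms clusters greedily, starting with the largest size. The clusters formed for one size make up a *level*.

**Algorithm 1:** Levels$(X_0,Y_0)$

**input:** Vertex sets $X_0$ and $Y_0$
**output:** A partition of $X_0\cap N(Y_0)$ into levels of clusters

1. Mark all vertices of $X_0$ as free.
2. **for** $A=2^{\lfloor\lg n\rfloor},\dots,4,2,1$ **do**
   - **for** each $w\in Y_0$, **while** $w$ has at least $A$ free neighbors in $X_0$ **do**
     - make $A$ of them a cluster of level $A$, and mark them as used.

**Theorem 1.** *In time $\tilde O(K)$ one can construct $O(\log^8n)$ pieces such that every wedge belongs to exactly one of their sets $X\times Y\times Z$. Here a piece may be designated as reversed, in which case it represents $Z\times Y\times X$.*

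*Proof.* Partition $V$ into $O(\log n)$ classes according to $b(u)$. A class with value $b$ has at most $M/b$ vertices. Consider each ordered triple of classes $(X_0,Y_0,Z_0)$, with values $b_X,b_Y,b_Z$, and set $M^{1-x}=b_X$ and $M^{1-z}=b_Z$. If $x>z$, exchange $X_0$ and $Z_0$ and designate the resulting pieces as reversed.

Run Levels$(X_0,Y_0)$ and Levels$(Z_0,Y_0)$, and consider each pair of levels $X$ and $Z$. Suppose that $X$ is level $A$. When its round began, every $w\in Y_0$ had fewer than $2A$ free neighbors. So $|N(w)\cap X|<2A$.

Discard the vertices of $Y_0$ that have no neighbor in $X$ or none in $Z$. Partition the others according to the powers of two $M^\alpha$ and $M^\beta$ in (P2). For each part we have $M^\alpha\le A$, so we can cut the clusters of $X$ into clusters of size exactly $M^\alpha$. Do the same for $Z$. Finally, split the part according to $\lfloor\lg\ell(w)\rfloor$, and let $Y$ be one of the resulting sets.

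Properties (P1), (P2) and (P4) hold by construction. Every cluster $C$ lies in $N(w)$ for some $w\in Y_0$. By Proposition 1,

$$|N(C)|\le|N_2(w)|\le b_Y\le M/|Y_0|\le M^{1-y},$$

which gives (P3). There are eight choices with $O(\log n)$ values each. Each step takes $\tilde O(|E|)$ time, and $|E|\le K$. □

## 4 COUNTING STRATEGIES

We now give four ways to process a piece. A strategy has *exponent* $e$ if it runs in time $M^{\max(e,1)+o(1)}$. Scanning the edges is therefore free. Results are accumulated in a balanced search tree. We write

$$\bar y=1-y,\qquad\eta_X=(x-y)_+,\qquad\eta_Z=(z-y)_+.$$

### 4.1 COUNTING VIA ENUMERATION OR A GLOBAL PRODUCT

**Lemma 3.** *Let $p=\min(x,\frac12)$ and $r=\min(z,1-p)$. A piece can be solved by* enumeration *with exponent $y+\alpha+\beta$, and by a* global product *with exponent $\omega(p,y,r)$.*

*Proof.* By (P2), the piece has fewer than $4M^{y+\alpha+\beta}$ wedges. For the second claim we give a good distribution with $I=O(M^p)$ and $J=O(M^r)$, and apply Lemma 2.

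Suppose that $x\le1/2$. Take $h$ injective. If $z\le1-x$, take $h'$ injective too. Otherwise let $h'$ be uniformly random with $J=2M^{1-x}$. A positive pair $(u,v)$ fails to be isolated only if another vertex of $N_2(u)\cap Z$ collides with $v$. This has probability at most $1/2$.

Suppose that $x>1/2$. Take both maps uniformly random, with $I=J=\lceil8\sqrt M\rceil$. Each row and each column has at most $\sqrt M$ positive pairs, and there are at most $M$ in total. So a positive pair shares its cell with probability at most $\frac18+\frac18+\frac1{64}$. □

### 4.2 COUNTING VIA ONE-SIDED GROUPING

This strategy groups the endpoints when $x\le y$, and the middle vertices when $x>y$.

**Lemma 4.** *One can solve $(X,Y',Z)$, for some $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$, with exponent*

$$y+g(\bar y-\eta_X,\ \alpha-\eta_X).$$

*The same holds with $\eta_Z$ and $\beta$ in place of $\eta_X$ and $\alpha$.*

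*Proof.* The argument does not use $x\le z$, so it suffices to treat $X$.

*Case $x\le y$.* Take $h$ injective and $h'$ uniformly random with $J=2M^{1-x}$. As in Lemma 3, this is good. The rows of $F$ indexed by a cluster $C$ vanish outside the columns $N(C)\cap Y$. We can therefore compute $FF'$ with one product per cluster, of dimensions at most $M^\alpha$, $M^{\bar y}$ and $2M^{1-x}$. We compute the rows of $F'$ once, as sparse lists, and then assemble each product in time proportional to its size.

There are at most $M^{x-\alpha}$ clusters. By (2.1), the exponent is

$$x-\alpha+\omega(\alpha,\bar y,1-x)\le y-\alpha+\omega(\alpha,\bar y,\bar y)=y+g(\bar y,\alpha).$$

In this case $Y'=Y$.

*Case $x>y$.* Let $k=\lceil M^{\alpha-\eta_X}/2\rceil$. Go through the vertices $u\in X$. While $u$ has at least $k$ unprocessed neighbors in $Y$, choose a set $S$ of $k$ of them and process it as follows. Multiply the adjacency matrices of $(N(S)\cap X)\times S$ and $S\times(N(S)\cap Z)$, and add the result to the counts.

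By Proposition 1, $|N(S)|\le|N_2(u)|\le M^{1-x}$. There are at most $M^y/k$ sets $S$, so the exponent is $y+g(1-x,\log_Mk)$. Since $1-x=\bar y-\eta_X$ and $\log_Mk\ge\alpha-\eta_X-o(1)$, this is within the claimed bound.

At the end, every $u\in X$ has fewer than $M^{\alpha-\eta_X}/2$ unprocessed neighbors. So there are fewer than $M^{x+\alpha-\eta_X}/2=M^{y+\alpha}/2$ adjacent pairs $(u,w)$ with $u\in X$ and $w\in Y$ unprocessed. By (P2), fewer than $M^y/2$ vertices are unprocessed. □

### 4.3 COUNTING VIA TWO-SIDED GROUPING

The last strategy uses the clusters of both sides. It is needed only for Theorems 3 and 4.

**Lemma 5.** *Let $\tau\ge\omega-2$ and $\mu=\min(\alpha,\beta)$. A piece can be solved with exponent*

$$\max\{1+\tau/2,\ \ 2+x+z-3y-(1-\tau)\mu\}.$$

*Proof.* Take $h$ injective and $J=2M^{1-x}$. By (3.1) and $x\le z$, the power of two $M^\beta$ divides $J$. Cut $[J]$ into intervals of length $M^\beta$. Independently for each cluster of $Z$, choose a uniform interval and a uniform bijection onto it. This defines $h'$. Two distinct vertices collide with probability at most $1/J$, so the distribution is good.

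For a cluster $C$ of $X$ and an interval $\Lambda$, let $Y_{C,\Lambda}$ consist of the vertices of $Y$ adjacent both to $C$ and to $h'^{-1}(\Lambda)$. The submatrix of $FF'$ indexed by $C$ and $\Lambda$ is a product with dimensions $M^\alpha$, $|Y_{C,\Lambda}|$ and $M^\beta$. There are at most $2M^{1-\alpha-\beta}$ such products. We assemble them in time proportional to their total size, by listing for each $w$ its adjacent clusters and intervals and the corresponding segments of $F$ and $F'$.

Let $\ell'(w)$ be the number of clusters of $Z$ adjacent to $w$. By (P3),

$$\sum_{w\in Y}\ell(w)\le M^{x-\alpha+1-y},\qquad\sum_{w\in Y}\ell'(w)\le M^{z-\beta+1-y}.$$

By (P4), every $\ell(w)$ is at most twice the average. Consequently

$$\sum_{C,\Lambda}|Y_{C,\Lambda}|\le\sum_{w\in Y}\ell(w)\ell'(w)\le2M^{2+x+z-3y-\alpha-\beta}.$$

Cutting into square products of side $M^\mu$, a product with inner dimension $k$ costs $(k+M^\mu)M^{\alpha+\beta-(1-\tau)\mu+o(1)}$. The terms with $k$ sum to the second bound in the statement. The other terms sum to $M^{1+\tau\mu+o(1)}$, and $\mu\le1/2$ by (3.1). □

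## 5 COMMON NEIGHBORS COMPUTATION

In this section, we combine the strategies and show that every piece admits a cheap one.

### 5.1 ALGORITHM

Algorithm 2 takes a rule that selects a strategy from the five parameters. The proofs of Theorems 2 and 3 supply explicit rules.

**Algorithm 2:** AllPairsCN$(G)$

**input:** Undirected graph $G=(V,E)$
**output:** All nonzero values $c(u,v)$, or a report of failure

1. Compute $b(u)$ for all $u$, and construct the pieces of Theorem 1.
2. **for** each piece $(X,Y,Z)$, **while** $Y\ne\emptyset$ **do**
   - select a strategy and run it;
   - add its values to $\hat c$, transposed if the piece is reversed;
   - delete the processed vertices from $Y$, and update $y$.
3. **if** $\sum_{u,v}\hat c(u,v)=\sum_w\delta_w^2$ **then return** $\hat c$, **else** report failure.

**Lemma 6.** *Let $\rho\ge0$. If the rule selects a strategy of exponent at most $1+\rho$ for every piece, then all nonzero CN counts can be listed exactly in expected time $K^{1+\rho+o(1)}$.*

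*Proof.* Each iteration removes at least half of $Y$, so there are $O(\log^9n)$ iterations in total. With probability $1-O(n^{-3})$, Lemma 1 and all recoveries succeed. In that event $\hat c=c$, and the time bound holds.

Whatever the random choices, each wedge is assigned to at most one iteration, and Lemma 2 never reports a wrong value. If bad estimates make a step undefined, we report failure. Hence $\hat c\le c$ entrywise. Since $\sum_{u,v}c(u,v)=\sum_w\delta_w^2$, the final test passes only if $\hat c=c$.

Interleave Algorithm 2 with plain wedge enumeration, which takes $O(n^3)$ time, and return the first answer. The failure event adds $O(1)$ to the expected time. □

### 5.2 THE EXPONENT 7/6

**Theorem 2.** *For every undirected graph without isolated vertices, all nonzero CN counts can be listed exactly in expected time $K^{7/6+o(1)}$.*

*Proof.* We select the global product in the following two situations.

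*(a) $y,z\le6/11$.* Put $p'=\max(p,5/11)$. Then $(p,y,r)$ is coordinatewise at most $(p',\frac6{11},1-p')$. This point lies on the segment between $(\frac5{11},\frac6{11},\frac6{11})$ and $(\frac12,\frac6{11},\frac12)$. By (2.3), the exponents at these endpoints are at most $64/55$ and $1225/1056$. Both are below $7/6$, so convexity gives $\omega(p,y,r)<7/6$.

*(b) $y\le1/2$ and $x\ge3/8$.* Here $3/8\le p\le1/2$. By (2.1) and (2.3),

$$\omega(p,y,r)\le\omega(p,\tfrac12,1-p)\le\tfrac12-p+\omega(p,\tfrac12,\tfrac12)\le1+\frac1{16p}\le\frac76 .$$

Otherwise we select the cheapest of enumeration and the two one-sided strategies, using $\gamma$ as the bound on $g$. Suppose for a contradiction that all three bounds exceed $7/6$. With $L=\bar y+1/6$, this means

$$\alpha+\beta>L,\qquad\gamma(\bar y-\eta_X,\alpha-\eta_X)>L,\qquad\gamma(\bar y-\eta_Z,\beta-\eta_Z)>L.\tag{5.1}$$

*Step 1: $y<6/11$.* By Proposition 2, $\gamma(\bar y,\alpha)>L$. If $\alpha\ge\frac32\bar y^2$, then

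$$\gamma(\bar y,\alpha)\le\bar y+\max_\theta\big\{\theta\bar y-\tfrac32(\theta\bar y)^2\big\}\le\bar y+\tfrac16=L,$$

which is impossible. Thus $\alpha<\frac32\bar y^2$, and likewise $\beta<\frac32\bar y^2$. The first inequality of (5.1) now gives $3\bar y^2-\bar y-\frac16>0$. Hence $\bar y>(1+\sqrt3)/6>5/11$.

*Step 2: the side $Z$.* Since (a) does not apply, $z>6/11>y$. Put $\bar z=1-z<5/11$. Then $\bar y-\eta_Z=\bar z$ and

$$\beta-\eta_Z>L-\alpha-\eta_Z=\tfrac16+\bar z-\alpha .$$

The last inequality of (5.1) and Proposition 2 give

$$L<\gamma\big(\bar z,\tfrac16+\bar z-\alpha\big)\le\gamma\big(\tfrac5{11},\tfrac{41}{66}-\alpha\big).\tag{5.2}$$

*Step 3: the contradiction.* Let $t=\min(\bar y,1/2)$, so that $t\in[5/11,1/2]$. We claim that $\alpha\le\frac32t^2$. If $\bar y\le1/2$, this was shown in Step 1. Otherwise $y<1/2$, and since (b) does not apply, $\alpha\le x<3/8$.

As $L\ge t+1/6$, inequality (5.2) implies $\Phi(t)>1/6$, where

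$$\Phi(t)=\gamma\big(\tfrac5{11},\tfrac{41}{66}-\tfrac32t^2\big)-t .$$

The function $\Phi$ is a maximum of convex functions of $t$, so it is convex. At $t=5/11$ and $t=1/2$, the second argument of $\gamma$ is $113/363$ and $65/264$, respectively. Proposition 2 gives

$$\Phi(\tfrac5{11})\le\frac{75}{452}<\frac16,\qquad\Phi(\tfrac12)\le\frac5{11}+\frac{30}{143}-\frac12=\frac{47}{286}<\frac16 .$$

So $\Phi<1/6$ on the whole interval, a contradiction. The theorem follows from Lemma 6. □

**Corollary 1.** *Let $A$ and $B$ be sparse $n\times n$ matrices of $O(\log n)$-bit integers whose nonzero entries lie at adjacent pairs of a given undirected graph $G$ without isolated vertices. Then $AB$ can be computed in expected time $K^{7/6+o(1)}$, where $K$ is the output size of $G$.*

*Proof.* Splitting both matrices into positive and negative parts reduces the problem to four nonnegative products. For each one, use the pieces of $G$ and give the wedge $(u,w,v)$ weight $A[u,w]B[w,v]$. The two factors of this weight are inserted into $F$ and $F'$, or into the adjacency matrices. Lemma 2 needs only nonnegativity, and the positive pairs form a subset of the former ones. The final test uses $\sum_w(\sum_uA[u,w])(\sum_vB[w,v])$. □

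### 5.3 INFLUENCE OF THE EXPONENT ω

The next bound does not use (2.3).

**Theorem 3.** *Let $\omega-2\le\tau\le2/5$, and put*

$$\rho=\frac{(1+\tau)(2+\tau)}{15-3\tau-\tau^2+\tau^3}.$$

*For every undirected graph without isolated vertices, all nonzero CN counts can be listed exactly in expected time $K^{1+\rho+o(1)}$. In particular, $\omega<2.372$ gives $O(K^{1.236})$, and $\omega=2$ would give $K^{17/15+o(1)}$.*

*Proof.* Put $\sigma=(3-\tau)\rho/(1+\tau)$. The definition of $\rho$ is equivalent to

$$(3+\tau)\rho+(4-\tau-\tau^2)\sigma=2+\tau.\tag{5.3}$$

We also have $\rho\ge(1+\tau)^2/8\ge\tau/2$. After clearing denominators, the first of these inequalities is $(1-2\tau)^2\ge\tau^4$, which holds for $0\le\tau\le2/5$.

We first bound the exponents using (2.2). For the one-sided strategy on $X$, if $\alpha\ge\bar y$, the exponent is at most $1+\tau\bar y\le1+\tau/2$, by (3.1). If $\alpha<\bar y$, it is at most

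$$y+2(\bar y-\eta_X)-(1-\tau)(\alpha-\eta_X)=1+\bar y-(1-\tau)\alpha-(1+\tau)\eta_X .$$

The same holds for $Z$. For the global product, $p\le r$ and $p+r\le1$. Its exponent is at most $y+r+\tau p$ if $p\le y$, and at most $1+\tau/2$ otherwise.

Select the strategy with the smallest bound, and suppose that this bound exceeds $1+\rho$. Then

$$(1-\tau)\alpha<\bar y-\rho,\qquad(1-\tau)\beta<\bar y-\rho-(1+\tau)\eta_Z,\qquad\alpha+\beta>\bar y+\rho.$$

Together these give $(1+\tau)(\bar y-\eta_Z)>(3-\tau)\rho$, that is,

$$\max(y,z)<1-\sigma.\tag{5.4}$$

They also give

$$(1-\tau)\min(\alpha,\beta)>(1-\tau)(\bar y+\rho)-(\bar y-\rho)=(2-\tau)\rho-\tau\bar y.$$

Since the bound of Lemma 5 exceeds $1+\rho$, it follows that $x+z>(3+\tau)y-(1+\tau)(1-\sigma)$. With (5.4), we obtain

$$(3+\tau)y-x<(2+\tau)(1-\sigma).\tag{5.5}$$

Finally, the global product gives $y+r+\tau p>1+\rho$. We distinguish two cases.

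If $x\ge1/2$, then $p=r=1/2$, and (5.4) gives $\rho+\sigma<(1+\tau)/2$. Since $\rho+\sigma=4\rho/(1+\tau)$, this contradicts $\rho\ge(1+\tau)^2/8$.

If $x<1/2$, let $t=\max(\sigma,x)$. Then $p=x\le t$ and $r\le1-t$, so $y>\rho+(1-\tau)t$. Therefore

$$(3+\tau)y-x>(3+\tau)\rho+(2-2\tau-\tau^2)t\ge(3+\tau)\rho+(2-2\tau-\tau^2)\sigma.$$

By (5.3), the right side equals $(2+\tau)(1-\sigma)$. This contradicts (5.5), and Lemma 6 completes the proof. □

## 6 LOWER BOUNDS

This section gives a reduction that applies to all algorithms, and a tight bound for a restricted family.

### 6.1 DENSE PRODUCTS

**Proposition 3.** *If all nonzero CN counts can be listed in time $O(K^e)$, then two $n\times n$ 0/1 matrices can be multiplied over the integers in time $O(n^{2e})$. Multiplicative estimates of the counts give the same bound for the Boolean product.*

*Proof.* Use the matrices as the adjacency matrices between the first and second, and the second and third, parts of a tripartite graph. Delete isolated vertices. Then $K\le9n^2$, and the counts between the outer parts are the entries of the product. Multiplicative estimates determine which entries are nonzero. □

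The best known exponent for these products is $9/4$, so any $e<9/8$ would improve it.

### 6.2 BLOCK COVERS

We now charge each dense product only for the entries that it reads and writes.

**Definition 3.** *A* block *consists of vertex sets $X',Y',Z'$ and maps $h:X'\to[I]$ and $h':Z'\to[J]$. Its* size *is $I|Y'|+J|Y'|+IJ$. It* resolves *a wedge $(u,w,v)\in X'\times Y'\times Z'$ if $(u,v)$ is isolated with respect to these sets and maps. The* block complexity *of $G$ is the least total size of a family of blocks that resolves every wedge.*

**Theorem 4.** *Every graph has block complexity $\tilde O(K^{17/15})$. There are graphs with arbitrarily large $K$ whose block complexity is $\Omega(K^{17/15}/\log K)$.*

*Proof.* For the upper bound, take a successful run of Algorithm 2. Every product in Section 4 is a block, and an enumerated wedge is a block of size 3. These blocks resolve all wedges. The size of a product has exponent $\max(p+q,q+r,p+r)$. This function is symmetric and nondecreasing, and it satisfies (2.1) and (2.2) with $\tau=0$. So the proof of Theorem 3 applies to sizes with $\tau=0$, and loses only polylogarithmic factors.

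For the lower bound, let $q$ be a large integer. Let $H$ be a random bipartite graph on sets $W$ and $Z$, with $|W|=q^7$, $|Z|=q^9$ and edge probability $q^{-5}$. With probability $1-o(1)$, the degrees in $W$ lie in $[q^4/2,2q^4]$, the degrees in $Z$ are at most $2q^2$, and

$$e_H(S,T)\le6q^{-5}|S||T|+11(|S|+|T|)\lg q\qquad\text{for all }S\subseteq W,\ T\subseteq Z.\tag{6.1}$$

Here $e_H(S,T)$ is the number of edges between $S$ and $T$. The degree bounds follow from Chernoff's inequality. For (6.1), a binomial variable is at least $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean (Mitzenmacher and Upfal, 2017, Theorem 4.4). The union bound over the sizes of $S$ and $T$ is then $\sum_{i,j\ge1}q^{7i+9j-11(i+j)}=o(1)$. Fix such an $H$.

Construct $G$ from $Z$ and $q$ disjoint copies $Y_1,\dots,Y_q$ of $W$, each joined to $Z$ as in $H$. Add sets $X_1,\dots,X_q$ of size $q^5$, with $X_i$ joined completely to $Y_i$. Write $X=\bigcup X_i$ and $Y=\bigcup Y_i$. The pairs with a common neighbor are bounded as follows.

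| Pairs | Upper bound |
|---|---|
| $X\times X$ | $q^{12}$ |
| $X\times Z$ and $Z\times X$ | $2q^{15}$ |
| $Y\times Y$, through $X$ | $q\cdot q^{14}$ |
| $Y\times Y$, through $Z$ | $q^9(2q^3)^2$ |
| $Z\times Z$ | $q^7(2q^4)^2$ |

Thus $K=O(q^{15})$, while $X\times Y\times Z$ contains at least $q^{17}/2$ wedges.

Fix a block. For $u\in X_i$, let $S_u\subseteq Y'\cap Y_i$ and $T_u\subseteq Z$ be the sets of middle and last vertices of the resolved wedges in $\{u\}\times Y\times Z$. There are at most $e_H(S_u,T_u)$ such wedges. We bound the three terms of (6.1) after summing over $u$.

1. Isolated pairs occupy different cells. So $|T_u|\le J$ and $\sum_u|T_u|\le IJ$.
2. Suppose that $w\in S_u\cap S_{u'}$ with $u\ne u'$, and let $(u,w,v)$ be resolved. The pair $(u',v)$ is positive, so $h(u')\ne h(u)$. Hence each $w$ lies in at most $I$ of the sets $S_u$, and $\sum_u|S_u|\le I|Y'|$.
3. We have $\sum_uq^{-5}|S_u||T_u|\le J\sum_i|Y'\cap Y_i|\le J|Y'|$.

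So a block resolves at most $O(\log q)$ times its size among the wedges in $X\times Y\times Z$. The total size of a family that resolves them all is $\Omega(q^{17}/\log q)$, which proves the theorem. □

The same argument applies to any subgraph of $G$ that retains a constant fraction of these wedges. The lower bound therefore does not depend on the copies of $W$ being identical.

## 7 CONCLUSION

All nonzero CN counts of an undirected graph can be computed exactly in expected time $K^{7/6+o(1)}$, well below the known bounds for general sparse products. No threshold on the counts is needed. The result is asymptotic: it relies on matrix multiplication algorithms that are not practical, and we report no experiments.

The exponent is not settled. With current matrix multiplication bounds, a gap remains between $9/8$ and $7/6$. Theorem 4 shows that going below $17/15$ requires a method outside the block model, even if $\omega=2$. The algebraic techniques of Alman et al. (2027) are a natural candidate.
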